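\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Loc}{\mathbf{Loc}}
\newcommand{\Cond}{\mathbf{Cond}}

\title{Localize and Adapt: The Price of Choosing the Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Localization cuts an online learning game into blocks and charges each block the sequential Rademacher complexity of the decisions that can still take the lead in it. The best blocking depends on the entire sequence. We determine how closely a learner can approach it: the optimal factor is $\Theta(\sqrt{\log\log T})$.

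The lower bound holds for all algorithms, in every finite game without a dominant decision, even if an additive $o(\sqrt T)$ term is allowed. It is matched in general games by a parameter-free randomized blocking rule. For any $m$ intervals chosen in hindsight, the regret of this rule is at most a constant times that of Follow the Leader outside the intervals, plus $O(\sqrt{\log\log m})$ times their local complexities.

Two nearby problems are harder. Deterministic blocking rules lose a factor $\Theta(\log T)$. If blocks are charged their conditional complexity, every algorithm loses a power of $T$, already with two experts.
\end{abstract}

\section{Introduction}

We consider online learning on individual sequences that are hard in some stretches of time and easy in others. Rakhlin, Shamir and Sridharan \cite{RSS} proposed a general way to exploit such sequences. Time is cut into blocks, and in each block the learner competes only with the decisions that can become empirical risk minimizers there. Regret is then at most a sum of \emph{local sequential Rademacher complexities}, one per block. The choice of blocks matters greatly. One long block gives the worst-case rate, blocks of length one give a bound in the style of Follow the Leader, and intermediate choices can be polynomially better than both. The adaptive procedure of \cite[Section 5]{RSS} leaves this choice to a problem-specific subroutine, and its general guarantee refers to the blocks that were actually played. The natural goal is a guarantee that refers to the \emph{best blocks in hindsight}.

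Later work has dealt with the two extreme blockings. For experts, FlipFlop \cite{FlipFlop} is within a constant factor of both Follow the Leader and a worst-case bound. Banerjee, Bhatt and Yu \cite{SMART}, in the work closest to ours, obtain the factor $e/(e-1)$ in general games, up to an additive constant, by a reduction to ski rental. They also prove a lower bound of $1.43$. Another line of work treats all intervals at once \cite{DGS}. In particular, regret $O(\sum_i\sqrt{k_i})$ is attainable simultaneously for all partitions into blocks of lengths $k_i$, even against a switching comparator \cite{PP,RESET}. These bounds charge the easy blocks too, and never fall below $\sqrt T$. General conditions for attaining a data-dependent rate are given in \cite{FRS}. To our knowledge, none of these results says whether the best localized bound is attainable.

Since a constant factor suffices in both special cases, one might expect it to suffice in general. We show that it does not. In every finite game without a dominant decision, every algorithm exceeds the best localized bound by a factor of order $\sqrt{\log\log T}$ on some sequence. We then give one blocking rule that loses no more than this in any game. More precisely, the price of adapting to $m$ hard stretches is $\Theta(\sqrt{\log\log m})$ for every horizon $T\ge m$.

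The proofs build on two ideas from outside learning theory. The lower bound adapts the covering argument with which Taylor and Wendel \cite{TW} found the exact Hausdorff measure of the Brownian zero set. The algorithm treats the choice of blocks as a version of Meyerson's parking permit problem \cite{Meyerson}, with prices that depend on the history. With $K$ types of permit, that problem has deterministic competitive ratio $\Theta(K)$ and randomized ratio $\Theta(\log K)$; see \cite{CT} for recent refinements. Here $K$ is about $\log T$, which suggests a price of $\log\log T$. We gain a square root because Rademacher complexity always grows at least like the square root of the length of the block.

Section~\ref{sec:setup} defines the best blocking and records three properties of local complexities. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:upper} the matching algorithm with examples. Section~\ref{sec:more} treats deterministic rules and conditional complexities. All proofs are in the Appendix.

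\paragraph{Notation:} We write $x_{1:t}$ for $x_1,\ldots,x_t$ and $[T]$ for $\{1,\ldots,T\}$. A block, or interval, of rounds is a set $(s,t]=\{s+1,\ldots,t\}$. The $\epsilon_i$ are independent uniform signs, and $R_k=\epsilon_1+\cdots+\epsilon_k$. We use the Khintchine inequality $\sqrt{k/2}\le\En|R_k|\le\sqrt k$ \cite{Szarek}. An $\X$-valued tree $\x$ is a sequence of maps $\x_i:\{\pm1\}^{i-1}\to\X$, and $\x_i(\epsilon)$ means $\x_i(\epsilon_{1:i-1})$. Finally, $a_+=\max\{a,0\}$ and $\log$ is the natural logarithm.

\section{Localized Complexities and the Best Blocking}
\label{sec:setup}

A game consists of a set $\F$ of decisions, a set $\X$ of moves of Nature, and a bounded loss $\ell:\F\times\X\to\mathbb R$. In round $t$ the learner chooses a distribution $q_t$ on $\F$, depending on $x_{1:t-1}$, and pays $\ell(q_t,x_t)=\En_{f\sim q_t}\ell(f,x_t)$. Put
$$L_t(f)=\sum_{i=1}^t\ell(f,x_i),\qquad L_t^*=\min_{f\in\F}L_t(f),\qquad \Reg_T=\sum_{t=1}^T\ell(q_t,x_t)-L_T^* .$$
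A learner with internal randomness is identified with the marginal laws $q_t$ of its moves. If each move is drawn afresh from $q_t$, a bound for all fixed sequences also holds in expectation against an adaptive adversary. As in \cite{RSS}, we assume that the required minimizers exist and that the minimax theorem applies to the classes considered. Both hold in finite games.

For $\G\subseteq\F$ and $r\le k$, the conditional sequential Rademacher complexity is
$$\Rad_k(\G\,|\,x_{1:r})=\sup_{\x}\En_\epsilon\sup_{f\in\G}\left[2\sum_{i=1}^{k-r}\epsilon_i\ell(f,\x_i(\epsilon))-\sum_{i=1}^r\ell(f,x_i)\right].$$
The case $r=0$ is the sequential Rademacher complexity $\Rad_k(\G)$ of \cite{RST}. We use two facts from \cite[Propositions 2 and 3]{RSS}. The first is admissibility: for $r<k$ there is a distribution $q$ on $\G$ with
\begin{equation}\label{eq:adm}
\ell(q,x)+\Rad_k(\G\,|\,x_{1:r},x)\le\Rad_k(\G\,|\,x_{1:r})\qquad\text{for all }x\in\X .
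\end{equation}
The second is that $\Rad_k(\G)\le2\sqrt{2k\log|\G|}$ when $\G$ is finite and $|\ell|\le1$.

For a block $I=(s,t]$, let $\F_I$ be the set of decisions that minimize the cumulative loss on some extension of $x_{1:s}$ by at most $t-s$ moves, possibly none.\footnote{In \cite{RSS} the extension has exactly $t-s$ moves. The definitions agree whenever Nature has a move whose loss does not depend on $f$. Our set always contains theirs, so Theorem~\ref{thm:lower} holds for both.} The \emph{cost} of the block and the value of the \emph{best blocking} are
$$c(I)=\Rad_{|I|}(\F_I),\qquad \Loc_T=\min_{I_1,\ldots,I_m}\ \sum_{i=1}^m c(I_i),$$
where the minimum is over all partitions of $[T]$ into blocks. Both depend on the sequence.

Regret is the sum over $t$ of the \emph{increments} $\ell(q_t,x_t)-(L_t^*-L_{t-1}^*)$. Let $\hat f_t$ be a minimizer of $L_t$, chosen by a fixed rule. Follow the Leader plays $\hat f_{t-1}$ in round $t$, and its increment is
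$$\delta_t=L_t(\hat f_{t-1})-L_t^*\ \ge\ 0 ,$$
as in \cite[Lemma 1]{SMART}. Our algorithms use only the following properties of the cost. The first is the localized guarantee of \cite{RSS}, in the form we need.

\begin{lemma}\label{lem:cost}
For every sequence, the following hold.
\begin{enumerate}
\item[(P1)] The cost of $I=(s,t]$ is determined by $x_{1:s}$. There is a strategy for the block whose increments sum to at most $c(I)$ over every initial segment of $I$.
\item[(P2)] $\delta_t\le c(\{t\})$.
\item[(P3)] If $J\subseteq I$ are blocks, then $c(J)\le\min\{1,\,2\sqrt{|J|/|I|}\}\;c(I)$.
\end{enumerate}
\end{lemma}

To \emph{play} a block means to use the strategy in (P1). A learner who is told the best blocking in advance therefore has regret at most $\Loc_T$.

\paragraph{Example: Binary Prediction}
Let $\F=\X=\{\pm1\}$ and $\ell(f,x)=\mathbf 1\{f\ne x\}$, and put $S_t=x_1+\cdots+x_t$. The block $(s,s+k]$ costs $\En|R_k|$ if $|S_s|\le k$, and nothing otherwise. Up to constants, $\Loc_T$ is thus the cheapest way to cover the near-ties of the sequence by intervals, where an interval of length $k$ costs $\sqrt k$.

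\section{A Lower Bound for All Algorithms}
\label{sec:lower}

Call $f$ \emph{dominant} if $\ell(f,x)\le\ell(f',x)$ for all $f'$ and $x$. Playing a dominant decision gives zero regret. In every other finite game, the best blocking is out of reach.

\begin{theorem}\label{thm:lower}
Let $\F$ and $\X$ be finite, with no dominant decision. There is $\kappa>0$, depending only on the game, with the following property. For all $T\ge m\ge16$ and every learner, there are a sequence $x_{1:T}$ and at most $m$ disjoint intervals $I_i\subseteq[T]$ such that $c(\{t\})=\delta_t=0$ for all $t$ outside these intervals, and
$$\Reg_T\ \ge\ \kappa\left(\sqrt T+\sqrt{\log\log m}\ \sum_i c(I_i)\right).$$
In particular, on some sequence $\Reg_T\ge\kappa\big(\sqrt T+\sqrt{\log\log T}\ \Loc_T\big)$.
\end{theorem}

The learner may know $T$ and $m$, and need not use blocks or relaxations at all.

The hard sequences are i.i.d., from a distribution under which two different decisions are both optimal. Every learner then has expected regret at least of order $\sqrt T$. Blocks of any one fixed length do no better: in binary prediction, about $\sqrt{T/k}$ blocks of length $k$ contain a tie, and each costs about $\sqrt k$. Hindsight, however, can choose a different length at each place. Near a given tie, a given length holds $\lambda$ times the usual number of ties with probability $e^{-O(\lambda^2)}$. There are about $\log m$ lengths to try, so one of them usually succeeds for $\lambda$ of order $\sqrt{\log\log m}$. The next lemma makes this precise. It is a finite-horizon form of the phenomenon found in \cite{TW}.

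\begin{lemma}\label{lem:walk}
Let $S_t$ be a random walk with $S_0=0$ and i.i.d.\ steps in $[-1,1]$ that are not almost surely zero. There are $C$ and $m_0$, depending only on the law of the steps, such that for $T\ge m\ge m_0$ the set $\{0\le t<T:|S_t|\le1\}$ is covered by a random family $\mathcal J$ of integer intervals with
$$\En|\mathcal J|\le C\sqrt m\qquad\text{and}\qquad \En\sum_{J\in\mathcal J}\sqrt{|J|}\le C\sqrt{\frac{T}{\log\log m}} .$$
\end{lemma}

\section{Randomized Blocking}
\label{sec:upper}

We now match the lower bound. The algorithm has one \emph{level} for each $j\in\mathbb Z$, and level $j$ cuts time into \emph{windows} of cost at most $2^j$. Suppose that level $j$ has no window in progress at the start of round $t$. If $0<c(\{t\})\le2^j$, it opens the longest window $(t-1,u]$ of cost at most $2^j$. This window is known by (P1) and finite by (P3). Otherwise the level is idle in round $t$.

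Let $A_t$ be the set of levels with a window containing $t$. By (P2) and (P3),
\begin{equation}\label{eq:active}
0<c(\{t\})\le2^j\quad\Longrightarrow\quad j\in A_t\quad\Longrightarrow\quad\delta_t\le2^j .
\end{equation}

Each level has a weight $w_j$, which limits the probability $z_j$ that the learner is playing a block from that level. When the weights of the levels in $A_t$ sum to less than one, the remaining probability goes to Follow the Leader, and the regret incurred in this way makes the weights grow. The growth is seeded by the prior
$$\pi(i)=\frac1{(i+1)(i+2)}\ \ \text{for } i\ge0,\qquad \pi(i)=0\ \ \text{for } i<0,$$
which sums to one.

\begin{algorithm}[h]
\caption{Randomized Blocking}
\label{alg:main}
\begin{algorithmic}
\STATE Initialize $Y=0$ and $w_j=z_j=0$ for all $j\in\mathbb Z$
\FOR{$t=1,2,\ldots$}
\STATE Open windows as described above and set $W=\sum_{j\in A_t}w_j$
\STATE By a fixed rule, choose $d_j\in[0,w_j-z_j]$ for $j\in A_t$ with $\sum_{j\in A_t}(z_j+d_j)=\min\{1,W\}$
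\IF{a block is in progress}
\STATE Continue to play it
\ELSE
\STATE With probability $d_j/(1-\sum_iz_i)$, start the block from round $t$ to the end of the window of level $j$
\STATE With the remaining probability, play $\hat f_{t-1}$ in this round only
\ENDIF
\STATE Set $z_j\leftarrow z_j+d_j$ for $j\in A_t$
\STATE Observe $x_t$, and set $y_t=(1-W)_+\,\delta_t$ and $Y\leftarrow Y+y_t$
\STATE If $y_t>0$, set $w_j\leftarrow w_j+\big(w_j+\pi(\lceil\log_2Y\rceil-j)\big)\,y_t/2^j$ for $j\in A_t$
\STATE For each level $j$ whose window ends at $t$, set $z_j\leftarrow0$ and $w_j\leftarrow w_j/2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm has no parameters and does not know $T$. By \eqref{eq:active}, only finitely many weights are nonzero at any time.

\begin{theorem}\label{thm:upper}
Let $c$ be the local sequential Rademacher complexity, or any other cost satisfying (P1)--(P3). For every $T$, every sequence $x_{1:T}$, every $m\ge1$ and all disjoint intervals $I_1,\ldots,I_m\subseteq[T]$, Algorithm~\ref{alg:main} satisfies
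$$\Reg_T\ \le\ 20\sum_{t\notin I_1\cup\cdots\cup I_m}\delta_t\ +\ 320\sqrt{\log_2\log_2(2^{16}m)}\ \sum_{i=1}^mc(I_i).$$
The intervals may be empty, in which case their cost is zero.
\end{theorem}

We have not optimized the constants. By Theorem~\ref{thm:lower}, the dependence on $m$ is optimal at every horizon $T\ge m$. Since a partition of $[T]$ has at most $T$ blocks, the two theorems give the following.

\begin{corollary}[The Price of Choosing the Blocks]
Let $\rho_T$ be the infimum of the factors $\rho\ge0$ for which some learner guarantees $\Reg_T\le\rho\,\Loc_T$ on all sequences. Then $\rho_T=O(\sqrt{\log\log T})$ uniformly over games, and $\rho_T=\Theta(\sqrt{\log\log T})$ in every finite game without a dominant decision.
\end{corollary}

The multiplicative growth of the weights is standard in online covering \cite{AAABN,Meyerson}. So is the idea of concentrating on prices near the running total; see \cite{ASV} for a related restriction of price classes. The step that gains the square root is the last line of the algorithm, where the weight of an expired window is \emph{halved} and passed to the next window. Discarding the weight would force us to analyze an interval $I$ at a level whose windows are about as long as $I$, for a total of $c(I)\log(1/\pi_0)$, where $\pi_0$ is the prior of that level. Halving lets us use a cheaper level, of price $p$. By (P3), only about $c(I)^2/p^2$ of its windows fit inside $I$, and the total becomes
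$$p\log(1/\pi_0)+c(I)^2/p .$$
The best $p$ gives $c(I)\sqrt{\log(1/\pi_0)}$. Only about $\log m$ levels matter, so $\log(1/\pi_0)$ is of order $\log\log m$.

\paragraph{Example: The Two Extremes}
Taking $m=1$ with $I_1=\emptyset$ or $I_1=[T]$ gives $\Reg_T\le\min\{20\sum_t\delta_t,\ 640\,\Rad_T(\F)\}$. This is a guarantee of the type proved in \cite{SMART}. Its constants are worse, but it has no additive term and holds for all $T$ at once.

\paragraph{Example: Experts}
Let there be $N$ experts with losses in $[0,1]$, and let $N_s(k)$ count those with $L_s(f)\le L_s^*+k$. We may use the explicit cost
$$c((s,s+k])=\sqrt{k\log_2N_s(k)} .$$
These experts include every leader in the block, and Exponential Weights on them has regret at most $\sqrt{(k/2)\log N_s(k)}$ on every initial segment \cite[Theorem 2.2]{PLG}. This gives (P1). Property (P2) holds because $\delta_t\le1$, with $\delta_t=0$ when $N_{t-1}(1)=1$. Property (P3) holds because $L_s(f)-L_s^*$ changes by at most one per round. Only the levels $0\le j\le\lceil\log_2T\rceil$ receive weight, and one copy of Exponential Weights runs at a time.

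If all changes of leader occur within $m\ge16$ intervals of lengths $k_1,\ldots,k_m$, the regret is therefore
$$O\left(\sqrt{\log N\cdot\log\log m}\ \sum_{i=1}^m\sqrt{k_i}\right),$$
however long the game lasts and wherever the intervals lie. For fewer intervals, the factor $\log\log m$ is replaced by a constant. The case of a single initial interval recovers the rate $\sqrt{\tau\log N}$ of \cite[Lemma 9]{RSS}.

The gain can be polynomial. In binary prediction, let Follow the Leader err in each of the first $\sqrt T$ and the last $\sqrt T$ rounds, and let $S_t$ alternate between $2$ and $3$ in the middle. The guarantees of \cite{FlipFlop,SMART,RESET} are all of order $\sqrt T$ on this sequence. Theorem~\ref{thm:upper} gives $O(T^{1/4})$.

\section{More Lower Bounds}
\label{sec:more}

\subsection{Deterministic Blocking}

A \emph{deterministic rule} partitions $[T]$ by choosing the length of each block as a function of $T$ and of the history before the block. Algorithm 3 of \cite{RSS}, with any deterministic subroutine, is such a rule. These rules pay a much higher price, in parallel with the deterministic case of \cite{Meyerson}.

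\begin{proposition}\label{prop:det}
\begin{enumerate}
\item[(a)] In every game, some deterministic rule produces blocks of total cost at most $14\log_2(2T)\,\Loc_T$ on every sequence.
\item[(b)] There is an absolute constant $\kappa_0>0$ such that in binary prediction, for $T\ge2^{12}$, every deterministic rule produces blocks of total cost at least $\kappa_0\log T\cdot\Loc_T$ on some sequence. If each block $I$ is played with the minimax strategy for $|I|$ rounds and the class $\F_I$, then also $\Reg_T\ge\kappa_0\log T\cdot\Loc_T$ on this sequence.
\end{enumerate}
\end{proposition}

\subsection{Conditional Complexities}

The cost $c(I)$ records which decisions can take the lead, but forgets how far behind they are. It is tempting to keep this information and charge the block $I=(s,t]$ only
$$\hat c(I)=\Rad_t(\F_I\,|\,x_{1:s})+L_s^*=\sup_\x\En_\epsilon\sup_{f\in\F_I}\left[2\sum_{i=1}^{|I|}\epsilon_i\ell(f,\x_i(\epsilon))-\big(L_s(f)-L_s^*\big)\right].$$
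We have $0\le\hat c(I)\le c(I)$. By \eqref{eq:adm}, regret at most $\sum_i\hat c(I_i)$ is attainable for any blocking given in advance. Let $\Cond_T$ be the minimum of this sum over all blockings. No learner comes close to this sharper benchmark.

\begin{proposition}\label{prop:cond}
In binary prediction $\Cond_T\ge1$ on every sequence, and every learner has
$$\Reg_T\ \ge\ T^{1/10-o(1)}\ \Cond_T$$
on some sequence. The $o(1)$ term does not depend on the learner.
\end{proposition}

We do not know whether the exponent $1/10$ is optimal. We have also not determined the price when a block is charged the exact minimax value of $\F_I$. Theorem~\ref{thm:lower} applies to that smaller cost, but Theorem~\ref{thm:upper} requires (P3), which the value need not satisfy.

\newpage
\appendix
\section{PROOFS}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cost}}]
For (P1), the set $\F_I$ depends only on $x_{1:s}$. Start a new game of $|I|$ rounds with the class $\F_I$, and use the strategy from \eqref{eq:adm}. Fixing $f$ inside the supremum shows that the conditional complexity is at least minus the smallest loss so far. Summing \eqref{eq:adm} therefore gives, for $s<r\le t$,
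$$\sum_{i=s+1}^r\ell(q_i,x_i)\le c(I)+\inf_{f\in\F_I}\big(L_r(f)-L_s(f)\big)\le c(I)+L_r^*-L_s^* .$$
The last step takes $f=\hat f_r$, which belongs to $\F_I$.

For (P2), note that $\Rad_1(\G)=\sup_x\sup_{f,f'\in\G}(\ell(f,x)-\ell(f',x))$. Both $\hat f_{t-1}$ and $\hat f_t$ belong to $\F_{\{t\}}$, and $L_{t-1}(\hat f_{t-1})\le L_{t-1}(\hat f_t)$. Hence $\delta_t\le\ell(\hat f_{t-1},x_t)-\ell(\hat f_t,x_t)\le c(\{t\})$.

For (P3), every extension allowed in the definition of $\F_J$ is allowed in that of $\F_I$, so $\F_J\subseteq\F_I$. The quantity $\Rad_k(\G)$ is nondecreasing in $\G$, and in $k$ by Jensen's inequality. Thus $c(J)\le c(I)$. We next show that
\begin{equation}\label{eq:growth}
\Rad_{nk}(\G)\ge\sqrt{n/2}\ \Rad_k(\G),
\end{equation}
by the familiar device of repeating each node of a tree \cite{BPS,RST}. Divide $nk$ signs into $k$ consecutive groups of size $n$, with sums $U_1,\ldots,U_k$. Let $\eta_i$ be the sign of $U_i$, or the first sign of the group if $U_i=0$. Negating a group flips $\eta_i$ and preserves $|U_i|$. So the $\eta_i$ are independent uniform signs, independent of the $|U_i|$. Given a tree $\x$ of depth $k$, form the tree of depth $nk$ that outputs $\x_i(\eta)$ throughout group $i$. By Jensen's inequality,
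$$\Rad_{nk}(\G)\ge2\,\En\sup_{f\in\G}\sum_{i=1}^k|U_i|\,\eta_i\,\ell(f,\x_i(\eta))\ge\En|U_1|\cdot2\,\En\sup_{f\in\G}\sum_{i=1}^k\eta_i\,\ell(f,\x_i(\eta)).$$
The Khintchine inequality gives \eqref{eq:growth}. Now take $\G=\F_I$, $k=|J|$ and $n=\lfloor|I|/|J|\rfloor\ge|I|/(2|J|)$.
\end{proof}

The next two proofs use a moment bound. Let $S_n$ be a sum of $n$ i.i.d.\ variables in $[-1,1]$ with mean zero and variance $\sigma^2>0$. Then $\En S_n^4\le n\sigma^2+3n^2\sigma^4\le4n^2\sigma^2$. H\"older's inequality gives $\En|S_n|\ge(\En S_n^2)^{3/2}/(\En S_n^4)^{1/2}$, and so
\begin{equation}\label{eq:moment}
\tfrac12\sigma^2\sqrt n\ \le\ \En|S_n|\ \le\ \sqrt n .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Shifting and rescaling the loss only changes $\kappa$, so assume $\ell\in[0,1]$. Call two decisions \emph{distinct} if their loss vectors $\ell(f,\cdot)$ differ. Constants $C$ depend only on the game.

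\paragraph{The distribution.}
For each loss vector, consider the distributions on $\X$ of full support under which it has the smallest mean. These finitely many relatively closed sets cover the open simplex, which is connected. If they were pairwise disjoint, one of them would be the whole open simplex. By continuity, the corresponding decision would be optimal against every point mass, and hence dominant. So there is a distribution $p$ of full support under which two distinct decisions $f^\circ,f^\bullet$ are both optimal, with mean loss $\mu$, say.

Draw $x_1,x_2,\ldots$ independently from $p$. Every learner has expected loss at least $\mu T$. The walk $L_t(f^\circ)-L_t(f^\bullet)$ has steps of mean zero and variance $\sigma^2>0$. By \eqref{eq:moment},
\begin{equation}\label{eq:bayes}
\En\,\Reg_T\ \ge\ \mu T-\En\min\{L_T(f^\circ),L_T(f^\bullet)\}=\tfrac12\En|L_T(f^\circ)-L_T(f^\bullet)|\ \ge\ \tfrac14\sigma^2\sqrt T .
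\end{equation}

\paragraph{The intervals.}
Call round $t$ \emph{contested} if $|L_{t-1}(f)-L_{t-1}(f')|\le1$ for some distinct $f,f'$. Every $f\in\F_{\{t\}}$ has $L_{t-1}^*\le L_{t-1}(f)\le L_{t-1}^*+1$. If $t$ is not contested, all members of $\F_{\{t\}}$ therefore have the same loss vector, and $c(\{t\})=\delta_t=0$.

Since $p$ has full support, Lemma~\ref{lem:walk} applies to $L_t(f)-L_t(f')$ for every distinct pair. Suppose that $m$ is at least the threshold $m_0$ of each of these finitely many walks. Take all their covering intervals and shift them by one. They cover the contested rounds, and their expected number is at most $C\sqrt m$. If there are more than $m$ of them, which has probability at most $C/\sqrt m$, replace them by the single interval $[T]$. Intersect the intervals with $[T]$ and merge those that overlap. Neither step increases the sum of the square roots of the lengths. We obtain at most $m$ disjoint intervals $I_i$ that cover the contested rounds and satisfy
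$$\En\sum_i\sqrt{|I_i|}\le C\sqrt{T/\log\log m}.$$
For the finitely many smaller $m\ge16$, the single interval $[T]$ satisfies this bound with a larger $C$.

Finally, $c(I)\le2\sqrt{2|I|\log|\F|}$, so $\En[\sqrt T+\sqrt{\log\log m}\sum_ic(I_i)]\le C\sqrt T$. By \eqref{eq:bayes}, the claimed inequality holds in expectation with $\kappa=\sigma^2/(4C)$, and hence for some realization. For the last statement take $m=T$, and complete the intervals to a partition with singletons of cost zero.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:walk}}]
If the steps have nonzero mean, Hoeffding's inequality gives $\sum_t\Prob(|S_t|\le1)<\infty$, and a cover by singletons suffices. So let the steps have mean zero and variance $\sigma^2\in(0,1]$. Below, $m$ is large in terms of $\sigma$, and constants $C$ depend only on $\sigma$. Put
$$u=\lceil64\,\sigma^{-4}\,T/m\rceil .$$
Then $\sigma^2\sqrt u/4\ge2$ and $\sigma^4m/128\le T/u\le m$. In particular, $u\le T$. Define stopping times by $t_0=0$ and
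$$t_{i+1}=\min\{t\ge t_i+u:\ |S_t|\le1\}.$$
They are almost surely finite by Step 2. Every $t$ with $|S_t|\le1$ lies in one of the disjoint intervals $[t_i,t_i+u)$. Let $M(n)$ be the number of indices $i$ with $t_i<n$.

\paragraph{Step 1: Counting the stopping times.}
Let $V_t$ be the nondecreasing compensator of the submartingale $|S_t|$, so that $\En V_t=\En|S_t|\le\sqrt t$. Given the walk up to $t_i$, the expectation of $V_{t_i+u}-V_{t_i}$ equals that of $|S_{t_i+u}|-|S_{t_i}|$. By \eqref{eq:moment}, this is at least $\En|S_u|-2\ge\sigma^2\sqrt u/4$. Summing over the $i$ with $t_i<2T$ gives $\frac14\sigma^2\sqrt u\ \En M(2T)\le\En V_{3T}$. Hence
\begin{equation}\label{eq:count}
\En M(2T)\le C\sqrt{T/u}\le C\sqrt m .
\end{equation}

\paragraph{Step 2: Dominating the gaps.}
Let $\tau$ be the time at which the walk, started from $s$, first lies in $[-1,1]$. We claim that for $v>0$,
\begin{equation}\label{eq:hit}
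\Prob(\tau>v)\le\frac{3|s|}{\sigma\sqrt v}.
\end{equation}
Put $h=\sigma\sqrt v$. After reflecting the walk if necessary, the only nontrivial case is $1<s<h$. Let $\tau'$ be the exit time from the real interval $(1,h)$. The exit point lies in $(0,1]$, in which case $\tau=\tau'$, or in $[h,2h)$. By optional stopping its mean is $s$. So the upper exit has probability at most $s/h$, and $\sigma^2\En\tau'\le\En S_{\tau'}^2\le2hs$. By Markov's inequality, $\Prob(\tau>v)\le s/h+2hs/(\sigma^2v)=3s/h$, which is \eqref{eq:hit}.

Given the walk up to $t_i$, the mean of $|S_{t_i+u}|$ is at most $1+\sqrt u\le2\sqrt u$. Put $B=145/\sigma^2$. For $a>0$, apply \eqref{eq:hit} with $v=144u(1+a)/\sigma^2\le Bu(1+a)-u$ to get
$$\Prob\big(t_{i+1}-t_i>Bu(1+a)\ \big|\ S_0,\ldots,S_{t_i}\big)\le\frac1{2\sqrt{1+a}} .$$
Let $\zeta$ be standard normal and $\xi=\zeta^{-2}$. Then $\Prob(\xi>a)=\Prob(|\zeta|<a^{-1/2})\ge\frac12\min\{1,a^{-1/2}\}$. So each gap is, given the past, stochastically dominated by $Bu(1+\xi)$. Fix $i$ and condition on the walk up to $t_i$. Coupling the gaps one at a time, we obtain independent copies $\xi_1,\xi_2,\ldots$ of $\xi$ with
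\begin{equation}\label{eq:couple}
t_{i+n}-t_i\le Bu\,\big(n+\Xi(n)\big)\quad\text{for all }n,\qquad\text{where }\Xi(n)=\xi_1+\cdots+\xi_n .
\end{equation}
The variable $\xi$ has the law of the time at which standard Brownian motion first reaches $1$. Hence $\Xi(n)$ has the law of $n^2\xi$.

\paragraph{Step 3: Most indices start a dense stretch.}
Put $\lambda=\lfloor\sqrt{\log\log m}\rfloor$. Call $i$ \emph{dense} if, for some $n\ge1$,
\begin{equation}\label{eq:dense}
t_{i+n}-t_i\le\min\{T,\ 3Bu\,n^2/\lambda^2\}.
\end{equation}
We claim that, given the walk up to $t_i$, the index $i$ is dense with probability at least $1-2/\lambda$.

Let $n_r=\lambda^{2r}$, and let $Q$ be the largest integer with $3Bu\,n_Q^2\le T$. Since $T/u\ge\sigma^4m/128$, we have $Q\ge\log m/(8\log\lambda)$ for large $m$. The events
$$E_r=\{\Xi(n_r)-\Xi(n_{r-1})\le n_r^2/\lambda^2\},\qquad r=1,\ldots,Q,$$
are independent. For large $m$, each has probability at least $\Prob(|\zeta|\ge\lambda)\ge e^{-2\lambda^2/3}\ge(\log m)^{-2/3}$. So the probability that none occurs is at most $\exp(-Q(\log m)^{-2/3})\le1/\lambda$.

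Now condition on the event that $r$ is the \emph{largest} index for which $E_r$ occurs. This event is independent of $\Xi(n_{r-1})$, and
$$\Prob\big(\Xi(n_{r-1})>n_r^2/\lambda^2\big)=\Prob(\xi>\lambda^2)\le1/\lambda .$$
With probability at least $1-2/\lambda$, some $r\in[Q]$ therefore has $\Xi(n_r)\le2n_r^2/\lambda^2$. Since $n_r\le n_r^2/\lambda^2$, inequality \eqref{eq:couple} then gives \eqref{eq:dense} with $n=n_r$.

\paragraph{Step 4: The cover.}
Start at $i=0$ and repeat the following while $t_i<T$. If $i$ is dense, take the least $n$ satisfying \eqref{eq:dense}, add $[t_i,t_{i+n})$ to $\mathcal J$, and move to $i+n$. Otherwise add $[t_i,t_i+u)$ and move to $i+1$.

The family covers the required set and has at most $M(T)$ members. An interval of the first kind contains $n$ of the stopping times, all below $2T$, and the square root of its length is at most $\sqrt{3Bu}\,n/\lambda$. These intervals are disjoint. The event $\{t_i<T\}$ is determined by the walk up to $t_i$, so Step 3 bounds the expected number of intervals of the second kind by $(2/\lambda)\En M(T)$. By \eqref{eq:count},
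$$\En\sum_{J\in\mathcal J}\sqrt{|J|}\ \le\ \frac{\sqrt{3Bu}+2\sqrt u}{\lambda}\ \En M(2T)\ \le\ \frac{C\sqrt T}{\lambda},$$
and $\En|\mathcal J|\le C\sqrt m$.
\end{proof}

We turn to Algorithm~\ref{alg:main}. For a fixed sequence, the windows and the quantities $w_j,z_j,d_j,y_t$ are deterministic. The \emph{prior of level $j$} in a round with $y_t>0$ means the value $\pi(\lceil\log_2Y\rceil-j)$ in that round.

\begin{lemma}\label{lem:load}
Let $I$ be an interval, $j$ a level and $p=2^j$. Suppose that the prior of level $j$ is at least $\pi_0\in(0,1]$ in every round $t\in I$ with $y_t>0$. Then
$$\sum_{t\in I}y_t\ \le\ p\log_2\frac8{\pi_0}+\frac{8\,c(I)^2}{p}.$$
\end{lemma}

\begin{proof}
We have $y_t\le\delta_t\le c(\{t\})\le2c(I)/\sqrt{|I|}$ for $t\in I$, so we may assume $c(I)>0$. If some $t\in I$ has $c(\{t\})>p$, then $\sqrt{|I|}<2c(I)/p$, and
$$\sum_{t\in I}y_t\le2\sqrt{|I|}\,c(I)\le4c(I)^2/p .$$
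Otherwise \eqref{eq:active} shows that $j\in A_t$ and $y_t\le p$ in every round $t\in I$ with $y_t>0$.

Consider the windows of level $j$ that end in $I$ before its last round. At most one of them begins before $I$. Let $J$ be any other, and let $J^+$ be $J$ extended by one round. Then $J^+\subseteq I$, and $c(J^+)>p$ because windows are as long as possible. By (P3),
$$2|J|\ge|J^+|>\frac{p^2}{4c(I)^2}\,|I| .$$
The windows are disjoint, so at most $1+8c(I)^2/p^2$ of them end in $I$ before its last round.

Follow $\Phi=\log_2(w_j+\pi_0)$ from the start of $I$ until just before the halving step of its last round. Initially $\Phi\ge\log_2\pi_0$. A weight grows only when it is below one, and then by at most two. So $w_j\le3$ and $\Phi\le2$ throughout. In a round with $y_t>0$, the quantity $w_j+\pi_0$ is multiplied by at least $1+y_t/p\ge2^{y_t/p}$. Each halving lowers $\Phi$ by at most one. Therefore
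$$\frac1p\sum_{t\in I}y_t\le\log_2\frac4{\pi_0}+1+\frac{8c(I)^2}{p^2},$$
as claimed.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Write $Y_T=\sum_{t\le T}y_t$, and put
$$D=\sum_{t\notin I_1\cup\cdots\cup I_m}\delta_t,\qquad K=\sum_{i=1}^mc(I_i),\qquad\lambda=\sqrt{\log_2\log_2(2^{16}m)}\ge2 .$$

\paragraph{The algorithm is well defined.}
By induction, the following hold at the start of round $t$. The number $z_j$ is the probability that a block started from level $j$ is in progress, $z_j\le w_j$, and $z_j=0$ for $j\notin A_t$. Indeed, these facts imply $\sum_jz_j\le\min\{1,W\}$, so the $d_j$ exist. The learner is free with probability $1-\sum_jz_j$, and so starts a block from level $j$ with probability exactly $d_j$. Weights decrease only when a window ends. At that moment all blocks from its level end, and $z_j$ is reset. This completes the induction. It also shows that the learner follows the leader in round $t$, outside any block, with probability $(1-W)_+$.

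\paragraph{Regret is at most $5Y_T$.}
The rounds outside blocks contribute exactly $Y_T$ to the expected sum of increments. By (P1) and (P3), a block from level $j$ contributes at most $2^j$, even if the horizon cuts it short.

For the analysis, end all windows still in progress at time $T$ and halve their weights. The expected number of blocks started in a window of level $j$ is the value of $z_j$ at the end of the window. This is at most the value of $w_j$ before the halving, which is twice the weight that the halving removes. The total weight removed from a level is at most the total added to it. So the blocks contribute at most
$$2\sum_j2^j\cdot(\text{total weight added to level }j)\ \le\ 4Y_T .$$
Here we used that in a round with $y_t>0$ the additions, multiplied by $2^j$, sum to at most $(W+1)y_t\le2y_t$. Thus $\Reg_T\le5Y_T$.

\paragraph{Bounding $Y_T$.}
It remains to prove $Y_T\le4D+64\lambda K$. We may assume $Y_T>4K$. Let $t_0$ be the first round in which $Y$ reaches $Y_T/2$, so that $\sum_{t=t_0}^Ty_t\ge Y_T/2$. Put $j^*=\lceil\log_2Y_T\rceil$. In rounds $t_0,\ldots,T$ the value of $\lceil\log_2Y\rceil$ is $j^*-1$ or $j^*$. Every level $j\le j^*-1$ then has prior at least $\pi_0=(j^*-j+2)^{-2}$.

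Fix $i$, put
$$b_i=c(I_i)+\frac{Y_T}{64m\lambda},$$
and choose $j$ with $b_i/\lambda<2^j\le2b_i/\lambda$. Since $2^j\le b_i<Y_T/2$, we have $j\le j^*-1$. Since $2^j>Y_T/(64m\lambda^2)$,
$$j^*-j+2\le\log_2(512m\lambda^2)\le2\log_2(2^{16}m)=2^{\lambda^2+1}.$$
Hence $\log_2(8/\pi_0)\le2\lambda^2+5\le4\lambda^2$. Apply Lemma~\ref{lem:load} to the part of $I_i$ from round $t_0$ onwards, whose cost is at most $b_i$. This gives
$$\sum_{t\in I_i,\ t\ge t_0}y_t\le\frac{2b_i}{\lambda}\cdot4\lambda^2+8\lambda b_i=16\lambda b_i .$$
Outside the intervals we use $y_t\le\delta_t$. Summing, $Y_T/2\le D+16\lambda K+Y_T/4$, which is the required bound.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:det}}]
\textbf{(a)} This is the usual primal-dual argument for covering. Consider the dyadic intervals $(a2^l,(a+1)2^l]$ contained in $[T]$. We maintain charges $y_t\ge0$, initially zero, with $\sum_{t\in J}y_t\le c(J)$ for each such $J$. When a new block is needed in round $t$, the costs of all dyadic intervals containing $t$ are known. Raise $y_t$ until the constraint of one such $J$ is tight, and play the rest of $J$.

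By (P3), this block costs at most $c(J)=\sum_{r\in J}y_r$. No $J$ is selected twice, and each round lies in at most $\log_2(2T)$ dyadic intervals. So the total cost is at most $\log_2(2T)\sum_ty_t$. Any block $I\subseteq[T]$ is a disjoint union of dyadic intervals, at most two of each length. By (P3),
$$\sum_{t\in I}y_t\le4c(I)\sum_{l:\,2^l\le|I|}\sqrt{2^l/|I|}\le14\,c(I).$$
Summing over the best blocking gives $\sum_ty_t\le14\,\Loc_T$.

\textbf{(b)} Nature can compute the end of the current block. She plays $x_t=-1$ if $S_{t-1}=3$, or if $S_{t-1}=2$ and $t$ is the last round of a block. Otherwise she plays $x_t=+1$. Every block then ends with $S_t\in\{1,2\}$. Moreover, $c(\{t\})>0$ only if $t=2$ or $t$ is the first round of a block. Let $k_1,k_2,\ldots$ be the lengths of the blocks, and put $H=\sum_i\sqrt{k_i}\ge\sqrt T$.

\paragraph{The best blocking.}
Fix $l\ge0$ with $2^l\le T$. Divide $[T]$ into cells of length $2^l$, the last possibly shorter. Keep a cell whole if it contains round $2$ or the first round of a block. Split the other cells into singletons, which cost nothing.

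Suppose that a block starts in a cell that is not one of the last two. The blocks starting in this cell or the next cover the next cell, so their values of $\min\{1,k_i2^{-l}\}$ sum to at least one. Each block is counted for at most two cells. The number of kept cells is thus at most
$$3+2\sum_i\min\{1,k_i2^{-l}\}\le5\sum_i\min\{1,k_i2^{-l}\},$$
where we used $\sum_ik_i\ge2^l$. A kept cell costs at most $2^{l/2}$, so $\Loc_T\le5\sum_i\min\{2^{l/2},k_i2^{-l/2}\}$. Now sum over $l$. Since $\sum_{l\ge0}\min\{2^{l/2},k2^{-l/2}\}\le7\sqrt k$, we get
\begin{equation}\label{eq:H}
\log_2T\cdot\Loc_T\le35H .
\end{equation}

\paragraph{The cost of the rule.}
Call a block \emph{trivial} if it has length one and starts from $S_s=2$. Every other block has $\F_I=\F$ and costs at least $\sqrt{|I|/2}$. A trivial block ends at $1$, so each trivial block is preceded by a nontrivial one. The total cost is therefore at least $H/(2\sqrt2)$, and \eqref{eq:H} gives the first claim.

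\paragraph{The regret of the rule.}
The minimax strategy for $k$ rounds of binary prediction has regret exactly $\frac12\En|R_k|$ on every sequence \cite{Cover}. Since $L_T^*\le T/2$, regret is at least the sum over blocks of the learner's loss minus half the length. A trivial block contributes $1/2$ to this sum. A nontrivial block $(s,s+k]$ contributes
$$\tfrac12\big(\En|R_k|-|S_{s+k}-S_s|\big).$$
Here $|S_{s+k}-S_s|$ is $1$ for odd $k$ and $0$ for even $k$. The only exception is the first block, where it can be $2$, and this lowers the sum by at most one. Apart from this correction, a block of length $k\ge2$ contributes at least $\sqrt k/8$, by the Khintchine inequality and $\En|R_3|=3/2$.

The nontrivial blocks of length one contribute zero. Unless it is the first or the last block, such a block moves from $1$ to $2$, and is followed by a block that is trivial or has length at least two. Hence $\Reg_T\ge(H-2)/16-1$, which is at least $H/32$ because $H\ge64$. The second claim follows from \eqref{eq:H}.
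\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:cond}}]
On any tree, $\sum_{i\le k}\epsilon_i\x_i(\epsilon)$ has the law of $R_k$. In the definition of $\hat c$, the term of the leader has mean zero. Subtracting it gives
\begin{equation}\label{eq:chat}
\hat c((s,s+k])\le\En\big(2R_k-|S_s|\big)_+ ,
\end{equation}
with equality when $\F_I=\F$. The first block of any blocking therefore costs $\En|R_k|\ge1$. A single round $t$ costs at most one, and costs nothing if $|S_{t-1}|\ge2$.

Put $a=\lceil\sqrt{(4/5)\,T\log T}\,\rceil$ and $n=T-a$. Let the first $a$ moves be $+1$, and let the remaining $n$ be independent uniform signs. Every learner has expected loss at least $n/2$, while $L_T^*=(T-|S_T|)/2$. Hence
$$\En\,\Reg_T\ge\tfrac12\big(\En|a+R_n|-a\big)=\En(R_n-a)_+\ge\sqrt T\ \Prob\big(R_n\ge a+\sqrt T\big)=T^{1/10-o(1)} .$$
The last step is the standard binomial estimate $\Prob(R_n\ge b)=\exp(-(1+o(1))\,b^2/(2n))$, valid when $b/\sqrt n\to\infty$ and $b/n\to0$.

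If $S_t\ge2$ for all $a\le t\le T$, the partition into singletons shows that $\Cond_T\le2$. By the maximal form of Hoeffding's inequality, this event fails with probability at most $e^{-(a-1)^2/(2n)}\le T^{-2/5+o(1)}$. When it fails, use singletons up to round $a$ and then the single block $(a,T]$. By \eqref{eq:chat}, this block costs at most
$$2\int_{a/2}^\infty e^{-b^2/(2n)}\,db\le\frac{4n}{a}\,e^{-a^2/(8n)}\le T^{2/5+o(1)} .$$
Thus $\En\,\Cond_T\le T^{o(1)}$. The claimed inequality holds in expectation, and hence on some sequence.
\end{proof}

\begin{thebibliography}{17}

\bibitem{AAABN}
N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor.
\newblock The online set cover problem.
\newblock {\em SIAM Journal on Computing}, 39(2):361--370, 2009.

\bibitem{ASV}
A.~J. Ameli, L.~Sanit\`a, and M.~Venzin.
\newblock Learning-augmented online covering problems.
\newblock arXiv:2507.06032, 2025.

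\bibitem{SMART}
S.~Banerjee, A.~Bhatt, and C.~L. Yu.
\newblock The {SMART} approach to instance-optimal online learning.
\newblock arXiv:2402.17720, 2024.

\bibitem{BPS}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz.
\newblock Agnostic online learning.
\newblock In {\em COLT}, 2009.

\bibitem{PLG}
N.~Cesa-Bianchi and G.~Lugosi.
\newblock {\em Prediction, Learning, and Games}.
\newblock Cambridge University Press, 2006.

\bibitem{CT}
C.~Coester and A.~Turoczy.
\newblock Primal-dual online algorithms for the parking permit problem.
\newblock arXiv:2607.08262, 2026.

\bibitem{Cover}
T.~M. Cover.
\newblock Behavior of sequential predictors of binary sequences.
\newblock In {\em Transactions of the Fourth Prague Conference on Information Theory}, 1965.

\bibitem{DGS}
A.~Daniely, A.~Gonen, and S.~Shalev-Shwartz.
\newblock Strongly adaptive online learning.
\newblock In {\em ICML}, 2015.

\bibitem{FlipFlop}
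S.~de~Rooij, T.~van Erven, P.~D. Gr\"unwald, and W.~M. Koolen.
\newblock Follow the leader if you can, hedge if you must.
\newblock {\em Journal of Machine Learning Research}, 15:1281--1316, 2014.

\bibitem{FRS}
D.~J. Foster, A.~Rakhlin, and K.~Sridharan.
\newblock Adaptive online learning.
\newblock In {\em NIPS}, 2015.

\bibitem{Meyerson}
A.~Meyerson.
\newblock The parking permit problem.
\newblock In {\em FOCS}, 2005.

\bibitem{PP}
R.~Panigrahy and P.~Popat.
\newblock Optimal amortized regret in every interval.
\newblock arXiv:1304.7577, 2013.

\bibitem{RESET}
S.~Pasteris, C.~Hicks, V.~Mavroudis, and M.~Herbster.
\newblock Online convex optimisation: The optimal switching regret for all segmentations simultaneously.
\newblock arXiv:2405.20824, 2024.

\bibitem{RSS}
A.~Rakhlin, O.~Shamir, and K.~Sridharan.
\newblock Relax and localize: From value to algorithms.
\newblock arXiv:1204.0870, 2012.

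\bibitem{RST}
A.~Rakhlin, K.~Sridharan, and A.~Tewari.
\newblock Online learning: Random averages, combinatorial parameters, and learnability.
\newblock In {\em NIPS}, 2010.

\bibitem{Szarek}
S.~J. Szarek.
\newblock On the best constants in the {K}hinchin inequality.
\newblock {\em Studia Mathematica}, 58:197--208, 1976.

\bibitem{TW}
S.~J. Taylor and J.~G. Wendel.
\newblock The exact {H}ausdorff measure of the zero set of a stable process.
\newblock {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 6:170--180, 1966.

\end{thebibliography}

\end{document}
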